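# Sharp Rates for Gradient Descent on the Reverse Fisher Divergence in Gaussian Mixtures of Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits a model by comparing gradients of log-densities, and Gaussian mixtures are a basic test of whether gradient descent (GD) can solve it. Tyurin (2026) proved that GD on the *reverse Fisher divergence* brings each of $n$ student means within squared distance $\varepsilon$ of one of $m$ teacher means in $\tilde O(n^2/\varepsilon)$ iterations. That theorem needs a random start on a large sphere, a large dimension $d$, and a separation that grows like $\sqrt{n/d}$. We prove convergence in every dimension and from *every* initialization outside thin slabs around the Voronoi boundaries of the teacher means. The means converge in $\tilde O(n/\varepsilon)$ iterations and the loss in $\tilde O(\sqrt{\min\{n,d\}/\varepsilon})$ iterations. A separation of $\sqrt{8\log(2/\varepsilon)}+O(\log n+\sqrt{\log m})$ suffices. If the students are split in the teacher's proportions, the first term is not needed and GD converges exactly to the teacher. We also prove that both rates are tight up to logarithms, that the constant $8$ is optimal, and that the slabs cannot be replaced by a null set, because spurious local minima exist at arbitrarily large separation.

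## 1 Introduction

Diffusion models and many estimators for unnormalized densities are trained by score matching (Hyvärinen, 2005). A student density $p_\mu$ is adjusted until its score $\nabla\log p_\mu$ approximates the score of a teacher $\bar p$. Averaging the squared error under the teacher gives the forward Fisher divergence. Averaging it under the student gives the *reverse Fisher divergence*
$$\mathcal L(\mu)=\mathbb E_{x\sim p_\mu}\|\nabla\log p_\mu(x)-\nabla\log\bar p(x)\|^2. \tag{1}$$
For Gaussian mixtures this objective is nonconvex. *From which starting points does GD find the teacher means, how fast, and how far apart must those means be?*

### 1.1 Related work

**Score matching for Gaussian mixtures.** For the forward divergence, Shah et al. (2023) treat two components from a random start and many components from a warm start. Zhang et al. (2025) show that GD on this loss can fail even for a Gaussian teacher. The closest work is Tyurin (2026), who analyzes (1) and whose guarantees are, to our knowledge, the best available for it.

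**Likelihood methods.** Jin et al. (2016) construct bad local maxima of the mixture likelihood. Zhou et al. (2025) prove that over-parameterized gradient EM with trained weights converges at rate $O(1/k^2)$ in loss, under a separation of at least $\sqrt{dn}$. Zhang et al. (2026) show that a hybrid gradient EM started from teacher samples can fail at separation $d^{1/2-\epsilon}$. Wang et al. (2026) accelerate the local phase with Polyak steps. Like them, we split each group of students into its centroid and its dispersion, and we track the mismatch of the group weights. The insensitivity of scores to the weights of separated components is discussed by Wenliang and Kanagawa (2020).

### 1.2 Motivation and contributions

The proof of Tyurin (2026) keeps the students far from each other until they reach their targets. This is why it needs a random start and a large dimension. Our proof lets the students interact arbitrarily. For equal teacher weights, failure probability $\rho$ and sphere radius $R$, the results compare as follows.

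| | Tyurin (2026) | This paper |
|---|---|---|
| Dimension | $d\gtrsim\log(nm/\rho)$ | any |
| Initialization | uniform on a large sphere | anywhere outside thin slabs |
| Separation | $\gtrsim\sqrt{\log\frac{nmR}{\varepsilon}\,\big(\frac nd+\log\frac d\rho\big)}$ | $\sqrt{8\log\frac2\varepsilon}+O(\log n+\sqrt{\log m})$ |
| Iterations (means) | $\tilde O(n^2/\varepsilon)$ | $\tilde O(n/\varepsilon)$ |
| Iterations (loss) | $\tilde O(n\min\{n,d\}/\varepsilon)$, for $m=1$ | $\tilde O(\sqrt{\min\{n,d\}/\varepsilon})$ |
| Exact convergence | $m=1$ | any $m$, if proportions match |

♠ (**One target component**). We determine the worst-case rates for the means and for the loss (Theorems 2.1 and 2.4).

♣ (**Multiple target components**). Our main result, Theorem 3.2, gives the same rates for a separated teacher with arbitrary weights. When the students start at teacher samples, it gives convergence in total variation without any symmetry assumption (Corollary 3.4).

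♦ (**Limits**). A set of initializations of positive measure must be excluded (Theorem 3.1), and the dependence of the separation on $\varepsilon$ is optimal (Theorem 3.5).

♥ (**Proof techniques**). The force that the other students exert on any one student is $O(\log n)$ in every configuration. Within a group, we contract the operator norm where Tyurin (2026) contracts the Frobenius norm. Between groups, we bound the interaction by a quantity that vanishes at the teacher.

### 1.3 Preliminaries

Let $\varphi$ be the standard normal density on $\mathbb R^d$ and let $\xi\sim\mathcal N(0,I)$. The student and the teacher are
$$p_\mu(x)=\frac1n\sum_{i=1}^n\varphi(x-\mu_i),\qquad \bar p(x)=\sum_{a=1}^m w_a\,\varphi(x-\bar\mu_a),$$
with $w_{\min}=\min_a w_a>0$. GD is the iteration $\mu^{k+1}=\mu^k-\gamma\nabla\mathcal L(\mu^k)$. Throughout the paper,
$$\Lambda=1+\log n,\qquad d_n=\min\{n,d\},\qquad \eta=\frac{2\gamma}n,\qquad 0<\gamma\le\frac{n}{250\Lambda}. \tag{2}$$

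For a finitely supported prior $\nu$, let $m_\nu(x)=\mathbb E[Y\mid Y+\xi=x]$, where $Y\sim\nu$ is independent of $\xi$. The risk of this estimator at a point $y$ is
$$U_\nu(y)=\mathbb E\|y-m_\nu(y+\xi)\|^2 .$$
From now on $\nu$ is the empirical measure of $\mu_1,\dots,\mu_n$, and $\bar\nu$ puts mass $w_a$ on $\bar\mu_a$. Their posterior weights are $r_i(x)$ and $\bar r_a(x)$, and $\bar m=m_{\bar\nu}$. Derivatives of $U_\nu$ are taken in $y$ with $\nu$ fixed.

**Proposition 1.1.** *For all $\mu$ and all $\ell\in[n]$:*

*(a) $\mathcal L(\mu)=\frac1n\sum_i(U_{\bar\nu}-U_\nu)(\mu_i)$ and $\nabla_{\mu_\ell}\mathcal L(\mu)=\frac1n\nabla(U_{\bar\nu}-U_\nu)(\mu_\ell)$.*

*(b) $U_\nu(\mu_\ell)\le16\Lambda$ and $\|\nabla U_\nu(\mu_\ell)\|\le31\Lambda$.*

*(c) If $\|\nabla^2U_{\bar\nu}(\mu_i)-2I\|_{\rm op}\le1$ for all $i$, then $\|\nabla^2\mathcal L(\mu)\|_{\rm op}\le220\Lambda/n<1/\gamma$.*

The proof is in Appendix B. The first identity in (a) is the classical link between Fisher information and Bayes risk (Brown, 1971; Verdú, 2010). The second is an equivalent form of the gradient formula of Tyurin (2026).

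## 2 Learning a Single Gaussian Component

We begin with $m=1$, where the mechanism behind the rates is easiest to see.

**Theorem 2.1.** *Let $m=1$, let $\mu^0$ be arbitrary, and set $R^0=\max_\ell\|\mu^0_\ell-\bar\mu_1\|$. If $\eta k\ge8\log(2+R^0)$, then*
$$\max_\ell\|\mu^k_\ell-\bar\mu_1\|^2\le\frac{4n}{\eta k},\qquad \mathcal L(\mu^k)\le\frac{16\,d_n}{(\eta k)^2}.$$

*Proof.* We use two lemmas, proved in Appendix C. In both, $c\in\mathbb R^d$ is arbitrary, $Z$ is the matrix with rows $\mu_i-c$, and $Ts(x)=\sum_ir_i(x)s_i$ for $s\in\mathbb R^n$. The matrix in the first lemma is due to Tyurin (2026).

**Lemma 2.2.** *There is a symmetric matrix $B$, depending only on $\mu$, such that row $\ell$ of $BZ$ is $\mu_\ell-c-\frac12\nabla U_\nu(\mu_\ell)$. Moreover,*
$$B\mathbf 1=\mathbf 1,\qquad 0\preceq B\preceq17\Lambda I,\qquad \frac1ns^\top Bs=\int\big((Ts)^2+\|\nabla Ts\|^2\big)\,p_\mu .$$

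The second lemma gives a contraction in each direction separately. Put $\Phi_\alpha(x)=x-\alpha x^2/(1+x)$.

**Lemma 2.3.** *Let $u$ be a unit vector, $s=Zu$ and $\sigma=\|s\|^2/n$. Then $\int(Ts)^2p_\mu\ge\sigma^2/(1+\sigma)$. Consequently,*
$$\tfrac1n\|(I-\eta B)Z\|_{\rm op}^2\le\Phi_\eta\big(\tfrac1n\|Z\|_{\rm op}^2\big),\qquad \tfrac1n\|(I-\eta B)Z\|_F^2\le\tfrac1n\|Z\|_F^2-\eta\int\|m_\nu-c\|^2p_\mu .$$

Take $c=\bar\mu_1$. Since $U_{\bar\nu}(y)=\|y-c\|^2$, GD reads $Z^{k+1}=(I-\eta B^k)Z^k$. Lemmas 2.3 and A.1 give
$$\tfrac1n\|Z^j\|_{\rm op}^2\le\frac4{\eta j}\qquad\text{whenever }\eta j\ge4\log(2+R^0).$$
Each row has norm at most the operator norm, so the first claim follows.

By Proposition 1.1(c), the loss is nonincreasing. It equals $\int\|m_\nu-c\|^2p_\mu$. Summing the Frobenius inequality from $j=\lceil k/2\rceil$ to $k$ gives
$$\frac{\eta k}2\,\mathcal L(\mu^k)\le\frac1n\|Z^j\|_F^2\le\frac{d_n}n\|Z^j\|_{\rm op}^2\le\frac{8d_n}{\eta k}.\qquad\square$$

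**Theorem 2.4 (Lower bound).** *Let $m=1$, and let $q$ be the dimension of the affine hull of the initial means. Then*
$$\liminf_{k\to\infty}\,(\eta k)^2\mathcal L(\mu^k)\ge\frac q{256},\qquad \liminf_{k\to\infty}\,\eta k\max_\ell\|\mu^k_\ell-\bar\mu_1\|^2\ge\frac q{16}.$$
*If $\mu_1^0\ne\mu_2^0=\dots=\mu_n^0$, the second limit inferior is at least $(n-1)/16$.*

### 2.1 Discussion

A generic initialization has $q=\min\{n-1,d\}$. So for $n\ge2$ the loss bound of Theorem 2.1 is tight up to a constant for almost every start. The bound on the means is tight for almost every start when $d\ge n$, and for some start in every dimension. It improves Theorem 2.1 of Tyurin (2026) by a factor of order $d_n$.

## 3 Learning Multiple Gaussian Components

Now let $m\ge2$, $\delta_{ab}=\|\bar\mu_a-\bar\mu_b\|$ and $\delta=\min_{a\ne b}\delta_{ab}$. Tyurin (2026) records an unstable stationary point at the midpoint of two teacher means. One might hope that, at large separation, only a null set of initializations fails. This is false.

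**Theorem 3.1 (Spurious local minima).** *There are $d$ and $m$ with the following property. For every $n$ and every $M>0$, there are an equally weighted teacher with $\delta\ge M$ and a nonempty open set $\mathcal O\subset\mathbb R^{nd}$ such that:*

- *at every point of $\mathcal O$, every student mean is at distance at least $M$ from every teacher mean;*
- *$\mathcal O$ contains a local minimizer of $\mathcal L$;*
- *for all sufficiently small $\gamma$, GD started in $\mathcal O$ never leaves it.*

It is enough, however, to avoid thin slabs. The signed distance from $y$ to the bisector of $\bar\mu_a$ and $\bar\mu_b$ is the affine function
$$h_{ab}(y)=\frac{\|y-\bar\mu_b\|^2-\|y-\bar\mu_a\|^2}{2\delta_{ab}} .$$
Define the *core* of the Voronoi cell of $\bar\mu_a$ by
$$K_a=\{y:\ h_{ab}(y)\ge H_{ab}\text{ for all }b\ne a\},\qquad H_{ab}=32\sqrt{\log(\delta_{ab}/w_{\min})}.$$
An initialization is *admissible* if each $\mu_\ell^0$ lies in some core $K_{a_\ell}$. Then $\bar\mu_{a_\ell}$ is the teacher mean closest to $\mu_\ell^0$. Write
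$$I_a=\{\ell:a_\ell=a\},\qquad n_a=|I_a|,\qquad \pi_a=\frac{n_a}n,\qquad \beta=\min\Big\{1,\ \max_a\Big|\log\frac{\pi_a}{w_a}\Big|\Big\}.$$
Groups may be empty, in which case $\beta=1$. Finally, set
$$R^0=\max_\ell\|\mu^0_\ell-\bar\mu_{a_\ell}\|,\qquad S=\Lambda+\sqrt{\log(1/w_{\min})}.$$

**Theorem 3.2 (Main result).** *There is a universal constant $C$ such that the following holds for all $n,d\ge1$ and $m\ge2$. Suppose that $\delta\ge CS$, and put $\theta=e^{-(\delta-CS)^2/8}$. For every admissible initialization and every $k$ with $\eta k\ge C\log(2+R^0)$,*
$$\max_\ell\|\mu^k_\ell-\bar\mu_{a_\ell}\|^2\le\frac{Cn}{\eta k}+\beta\theta,\qquad \mathcal L(\mu^k)\le\frac{Cd_n}{(\eta k)^2}+\beta^2\theta,$$
$$\mathrm{TV}(p_{\mu^k},\bar p)\le\frac12\sum_a|\pi_a-w_a|+\frac{C\sqrt{d_n}}{\eta k}+\beta\sqrt\theta .$$
*In particular, if $\pi_a=w_a$ for all $a$, all three quantities tend to zero.*

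**Corollary 3.3.** *Let $\varepsilon,\rho\in(0,1]$ and $\delta\ge CS+\sqrt{8\log(2/\varepsilon)}$. From any admissible initialization,*
$$\max_\ell\|\mu_\ell^k-\bar\mu_{a_\ell}\|^2\le\varepsilon\quad\text{once}\quad \eta k\ge C\log(2+R^0)+2Cn/\varepsilon,$$
$$\mathcal L(\mu^k)\le\varepsilon\quad\text{once}\quad \eta k\ge C\log(2+R^0)+\sqrt{2Cd_n/\varepsilon}.$$
*Let $H=\max_{a\ne b}H_{ab}$. If $\langle u,\mu_\ell^0\rangle$ has a density bounded by $\rho/(nm^2H)$ for every $\ell$ and every unit vector $u$, then the initialization is admissible with probability at least $1-\rho$.*

### 3.1 Discussion

With the largest step size in (2), we have $1/\eta=125\Lambda$, which gives the iteration counts in the table.

Up to universal constants, Corollary 3.3 contains the main theorem of Tyurin (2026, Theorems 3.2 and E.1). For $d\ge3$, projections of the uniform law on a sphere of radius $R$ have density at most $\sqrt d/R$, so the radius used there meets our density condition. The step size used there satisfies (2). The separation assumed there is at least of the order of ours, because $n/d+\log d\ge\Lambda$. For $n\gg d$, the dependence of the separation on $n$ drops from polynomial to logarithmic.

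The initial means need not be random, distinct or far from the teacher. If they are random, they need not be independent. For instance, adding Gaussian noise of standard deviation $nm^2H/\rho$ to any configuration meets the density condition.

### 3.2 Proof technique

The proof, given in Appendix D, has two stages.

**Global convergence stage.** Inside $K_a$, the teacher pulls a student almost exactly toward $\bar\mu_a$. By Proposition 1.1(b), the other students shift the point of attraction by only $O(\log n)$. Since $K_a$ is convex, the student stays in it and approaches a ball of radius $O(\log n)$ at a linear rate.

**Local convergence stage.** Each group follows the dynamics of Section 2, plus a cross term. We bound this term by an exponentially small factor times the sum of $\beta$, the centroid errors and the *squared* radius of the groups. The last two contributions are absorbed by the contraction in Lemma 2.3, so only $\beta$ leaves an error floor.

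### 3.3 Convergence in total variation

With the spherical initialization, the total variation bound of Tyurin (2026) is small only if the Voronoi cells cut nearly equal parts from the sphere. Theorem 3.2 also covers initialization at teacher samples, which is customary for EM. When such samples are available, no condition on the shape of the cells is needed.

**Corollary 3.4.** *There is a universal constant $C'$ such that the following holds for $\varepsilon,\rho\in(0,1]$. Draw the $\mu_\ell^0$ independently from $\bar p$, and suppose that*
$$n\ge C'\,\frac{m+\log(1/\rho)}\varepsilon,\qquad \delta\ge CS+\sqrt{32\log(nm/\rho)}.$$
*With probability at least $1-3\rho$, we have $\mathrm{TV}(p_{\mu^k},\bar p)\le\sqrt\varepsilon$ whenever $\eta k\ge C'\big(\log(2nd/\rho)+\sqrt{d_n/\varepsilon}\big)$.*

This separation does not depend on $d$. From the same initialization, the hybrid gradient EM studied by Zhang et al. (2026) needs separation close to $\sqrt d$ in the worst case.

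### 3.4 A lower bound on the separation

When the proportions do not match, an error floor does occur.

**Theorem 3.5.** *For every $n$ there is $\delta_0(n)$ such that the following holds in every dimension. Let $m=2$, $w_1=w_2=\frac12$ and $\delta\ge\delta_0(n)$. Take any admissible initialization with $1\le n_1<n_2$.*

*(i) We have $\liminf_k\max_\ell\|\mu^k_\ell-\bar\mu_{a_\ell}\|^2\ge e^{-\delta^2/4}$.*

*(ii) Suppose also that the initial means lie on the line through $\bar\mu_1$ and $\bar\mu_2$, and that those in $I_1$ are not all equal. Then $\limsup_k\max_\ell\|\mu^k_\ell-\bar\mu_{a_\ell}\|^2\ge e^{-\delta^2/8}$.*

By (ii), the constant $8$ in Corollary 3.3 cannot be lowered. By (i), the order $\sqrt{\log(1/\varepsilon)}$ is also needed under the spherical initialization. Indeed, for $\bar\mu_1=-\bar\mu_2$, the two groups are nonempty and of different sizes with probability $1-O(n^{-1/2})$.

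## 4 Conclusion

At logarithmic separation, GD on the reverse Fisher divergence converges in every dimension from every start outside thin slabs. The rates are optimal for GD already when $m=1$, and the exponent of the error floor is optimal when $m=2$. We have not shown that the additive $\log n$ in the separation is necessary, and it may be possible to lower it to $\sqrt{\log n}$. Overlapping teacher components and stochastic gradients also remain open.

## References

- L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 1971.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright, M. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *NeurIPS*, 2016.
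- K. Shah, S. Chen, A. Klivans. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.
- A. Tyurin. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876, 2026.
- S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
- J. Wang, V. Charisopoulos, M. Fazel. Local linear convergence of gradient methods for overparameterized Gaussian mixtures. arXiv:2605.30936, 2026.
- L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv preprint, 2020.
- Y. Zhang et al. Convergence dynamics of over-parameterized score matching for a single Gaussian. arXiv:2511.22069, 2025.
- Y. Zhang, M. Zhou, W. Xu, M. Fazel, S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.
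- M. Zhou, W. Xu, M. Fazel, S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

## A Generic Lemmas

In the appendices, $\lesssim$ hides a universal constant, and $\xi_u=\langle\xi,u\rangle$.

**Lemma A.1.** *Let $0<\alpha\le1$ and $x_*\ge0$. The function $\Phi_\alpha$ is increasing on $[0,\infty)$. If $x_k\ge0$ and $x_{k+1}\le\max\{x_*,\Phi_\alpha(x_k)\}$ for all $k$, then $x_k\le\max\{x_*,4/(\alpha k)\}$ for all $k\ge1$ with $\alpha k\ge2\log(1+x_0)$.*

*Proof.* We have $\Phi_\alpha'(x)=1-\alpha+\alpha/(1+x)^2>0$. Let $y_0=x_0$ and $y_{k+1}=\Phi_\alpha(y_k)$. By induction, $x_k\le\max\{x_*,y_k\}$. We may assume $y_0>0$, so that all $y_k>0$.

The function $G(y)=1/y-\log y$ is convex, and $G'(y)=-(1+y)/y^2$. Hence $G(y_{k+1})\ge G(y_k)+\alpha$. Therefore $2/y_k\ge G(y_k)\ge\alpha k-\log y_0\ge\alpha k/2$. $\square$

**Lemma A.2.** *Let $f_0:\mathbb R^d\to\mathbb R$ and $f_1:\mathbb R^d\to\mathbb R^d$ be bounded. With $x=y+\xi$, put $J=f_0(x)+\langle y,f_1(x)\rangle$ and $g(y)=\mathbb EJ$. For every unit vector $u$,*
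$$\partial_ug(y)=\mathbb E[\xi_uJ+\langle u,f_1(x)\rangle],\qquad \partial_u^2g(y)=\mathbb E[(\xi_u^2-1)J+2\xi_u\langle u,f_1(x)\rangle].$$

*Proof.* Differentiate $\int(f_0(x)+\langle y,f_1(x)\rangle)\varphi(x-y)\,dx$ under the integral sign. $\square$

The lemma applies to $U_\nu(y)-\|y\|^2$ for any finitely supported prior, with $f_0=\|m_\nu\|^2$ and $f_1=-2m_\nu$.

## B Gradient and Hessian of the Reverse Fisher Divergence

We prove Proposition 1.1. All derivatives of $m_\nu(x)$ in $\mu$ grow at most polynomially in $x$, locally uniformly in $\mu$. We may therefore differentiate under the integral sign.

**(a)** Let $M(\mu)=\frac1n\sum_iU_\nu(\mu_i)$. For bounded $f$, orthogonality of the conditional expectation gives
$$\frac1n\sum_i\mathbb E\|\mu_i-f(\mu_i+\xi)\|^2=M(\mu)+\int\|m_\nu-f\|^2p_\mu. \tag{3}$$
The two scores are $m_\nu(x)-x$ and $\bar m(x)-x$. So $f=\bar m$ gives the first identity.

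Next, apply (3) at $\mu+tv$, keeping $f=m_\nu$ fixed at its value for $t=0$:
$$\frac1n\sum_iU_\nu(\mu_i+tv_i)=M(\mu+tv)+t^2\int\|\dot m\|^2p_\mu+o(t^2).$$
Here $\dot m=\sum_ir_i\,[v_i+\langle v_i,x-\mu_i\rangle(\mu_i-m_\nu)]$ is the derivative of the posterior mean in $t$. The first-order terms give the gradient formula. The second-order terms give
$$\nabla^2\mathcal L(\mu)[v,v]=\frac1n\sum_iv_i^\top\nabla^2(U_{\bar\nu}-U_\nu)(\mu_i)\,v_i+2\int\|\dot m\|^2p_\mu. \tag{4}$$

**(b)** Translate so that $\mu_\ell=0$. Since $r_i\le\min\{1,r_i/r_\ell\}\le\sqrt{r_i/r_\ell}$, we have $\mathbb E\,r_i(\xi)\le e^{-\|\mu_i\|^2/8}$.

Let $q\in\{1,2\}$ and $t_0=8q\Lambda$. The function $t^qe^{-t/8}$ decreases for $t\ge t_0$. Use Jensen's inequality and split the sum according to whether $\|\mu_i\|^2\le t_0$:
$$\mathbb E\|m_\nu(\xi)\|^{2q}\le\sum_i\|\mu_i\|^{2q}\,\mathbb E\,r_i(\xi)\le t_0^q+n\,t_0^qe^{-t_0/8}\le2t_0^q.$$
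Thus
$$\mathbb E\|m_\nu(\mu_\ell+\xi)-\mu_\ell\|^2\le16\Lambda,\qquad \big(\mathbb E\|m_\nu(\mu_\ell+\xi)-\mu_\ell\|^4\big)^{1/2}\le23\Lambda. \tag{5}$$
Lemma A.2 at $y=0$ and the Cauchy–Schwarz inequality now give
$$\|\nabla U_\nu(\mu_\ell)\|\le23\Lambda+8\sqrt\Lambda\le31\Lambda,\qquad \|\nabla^2U_\nu(\mu_\ell)-2I\|_{\rm op}\le23\sqrt2\,\Lambda+16\sqrt\Lambda\le49\Lambda.$$

**(c)** Jensen's inequality, the identity $nr_ip_\mu=\varphi(\cdot-\mu_i)$ and (5) give
$$\int\|\dot m\|^2p_\mu\le\frac1n\sum_i\|v_i\|^2\big(2+2\sqrt3\cdot23\Lambda\big)\le\frac{82\Lambda}n\|v\|^2 .$$
By (4), the Hessian has norm at most $(1+49\Lambda+164\Lambda)/n\le220\Lambda/n$. $\square$

## C Deferred Proofs for a Single Component

*Proof of Lemma 2.2.* Define
$$B_{\ell i}=n\int\big(r_\ell r_i+\langle\nabla r_\ell,\nabla r_i\rangle\big)p_\mu .$$
Symmetry, the quadratic form and $B\succeq0$ are immediate. The identity $B\mathbf 1=\mathbf 1$ follows from $\sum_ir_i=1$.

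Since $\nabla r_i=r_i(\mu_i-m_\nu)$, Jensen's inequality gives
$$s^\top Bs\le\sum_is_i^2\big(1+U_\nu(\mu_i)\big)\le17\Lambda\|s\|^2.$$
The Jacobian $\nabla m_\nu=\sum_i(\mu_i-c)\nabla r_i^\top$ is the posterior covariance, so it is symmetric. With all functions evaluated at $\mu_\ell+\xi$, row $\ell$ of $BZ$ is
$$\mathbb E\big[m_\nu-c+\nabla m_\nu\,(\mu_\ell-m_\nu)\big]=\mu_\ell-c-\mathbb E\big[(I-\nabla m_\nu)(\mu_\ell-m_\nu)\big].$$
The last expectation is $\frac12\nabla U_\nu(\mu_\ell)$. $\square$

*Proof of Lemma 2.3.* Let $Y\sim\nu$ and $X=Y+\xi$. Then $Ts(X)=\mathbb E[\langle u,Y-c\rangle\mid X]$. Hence
$$\mathbb E\big[Ts(X)\langle u,X-c\rangle\big]=\sigma,\qquad \mathbb E\langle u,X-c\rangle^2=1+\sigma .$$
The Cauchy–Schwarz inequality gives the first claim.

By (2), we have $0\preceq\eta B\preceq I$, so $(I-\eta B)^2\preceq I-\eta B$. Therefore
$$\tfrac1n\|(I-\eta B)s\|^2\le\sigma-\eta\int(Ts)^2p_\mu\le\Phi_\eta(\sigma).$$
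For the operator norm, maximize over $u$ and use that $\Phi_\eta$ is increasing. For the Frobenius norm, sum the first inequality over an orthonormal basis. $\square$

The lower bounds need a reverse estimate.

**Lemma C.1.** *Let $W$ have rows $\omega_i=\mu_i-\frac1n\sum_j\mu_j$, and put $\Sigma=W^\top W/n$. If $\|\omega_i\|\le\zeta\le1$ for all $i$, then*
$$\tfrac1nW^\top BW\preceq4\Sigma^2+C_n\zeta^4\Sigma,$$
*where $C_n$ depends only on $n$.*

*Proof.* Put the origin at the centroid. Let $\Pi$ be the projection onto the span of the $\omega_i$, and set $X=1+\|\Pi x\|$. The moments of $X$ under $p_\mu$ are bounded in terms of $n$. Constants in $O(\cdot)$ depend only on $n$.

The vector $r(x)$ is the softmax of the numbers $\langle\omega_i,x\rangle-\|\omega_i\|^2/2$. The softmax has bounded first and second derivatives, so
$$r_i=\tfrac1n+O(\zeta X)\qquad\text{and}\qquad r_i=\tfrac1n(1+\langle\omega_i,x\rangle)+O(\zeta^2X^2).$$
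Let $s=Wu$. Since $\sum_is_i=0$, we get $Ts=O(\zeta X\|s\|)$ and
$$Ts=\langle\Sigma u,x\rangle+O(\zeta^2X^2\|s\|),\qquad \nabla Ts=\sum_ir_is_i\omega_i-(Ts)\,m_\nu=\Sigma u+O(\zeta^2X\|s\|).$$
The covariance of $p_\mu$ is at most $2I$. Lemma 2.2 therefore gives
$$(s^\top Bs/n)^{1/2}\le\sqrt3\,\|\Sigma u\|+O(\zeta^2\|s\|).$$
Square this, using $(a+b)^2\le\frac43a^2+4b^2$. $\square$

*Proof of Theorem 2.4.* Assume $q\ge1$. Since $B^k$ is symmetric and $B^k\mathbf 1=\mathbf 1$, the centroid error is multiplied by $1-\eta$ at each step, and $W^{k+1}=(I-\eta B^k)W^k$. The matrix $I-\eta B^k$ is invertible, so the row space of $W^k$ is a fixed space of dimension $q$. Let $\lambda_k>0$ be the least eigenvalue of $\Sigma_k$ on this space.

By Theorem 2.1, $\zeta_k=\max_i\|\omega_i^k\|$ satisfies $\zeta_k^2=O(1/k)$. For large $k$, Lemma C.1 and $(I-\eta B)^2\succeq I-2\eta B$ give
$$\Sigma_{k+1}\succeq(1-2\eta C_n\zeta_k^4)\Sigma_k-8\eta\Sigma_k^2 .$$
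For large $k$, the polynomial on the right is increasing on the spectrum of $\Sigma_k$. Hence $\lambda_{k+1}\ge\lambda_k(1-2\eta C_n\zeta_k^4-8\eta\lambda_k)$. Using $1/(1-t)\le1+2t$ for $0\le t\le\frac12$, we obtain
$$\lambda_{k+1}^{-1}\le(1+4\eta C_n\zeta_k^4)\,\lambda_k^{-1}+16\eta .$$
Since $\sum_k\zeta_k^4<\infty$, it follows that $\liminf_k\eta k\lambda_k\ge\frac1{16}$.

Every unit vector $u$ in the row space satisfies $\|Z^ku\|^2/n\ge\lambda_k$. Thus $\max_\ell\|\mu^k_\ell-\bar\mu_1\|^2\ge q\lambda_k$, and Lemma 2.3 gives $\mathcal L(\mu^k)\ge q\lambda_k^2/(1+\lambda_k)$.

In the special case, $\mu_2^k=\dots=\mu_n^k$ for all $k$. Then $\|\omega_1^k\|^2=(n-1)\lambda_k$, while the centroid error decays geometrically. $\square$

## D Proof of Theorem 3.2

Write $z_\ell=\mu_\ell-\bar\mu_{a_\ell}$ and $\zeta=\max_\ell\|z_\ell\|$. For a nonempty group $I_a$, let $\nu_a$ be its empirical measure, let $p_a=\nu_a*\varphi$, and let $\bar z_a$ be the average of its $z_\ell$. Put $A=\max_a\|\bar z_a\|$ and
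$$e_a=m_{\nu_a}-\bar\mu_a,\qquad \mathcal E_a=m_\nu-\bar m-e_a,\qquad g_a=(U_{\bar\nu}-U_\nu)-\big(\|\cdot-\bar\mu_a\|^2-U_{\nu_a}\big).$$
The functions $\mathcal E_a$ and $g_a$ measure how the full problem differs from the single-Gaussian problem of group $a$.

We take $C$ large enough that $\delta\ge CS$ implies
$$\delta\ge64\Lambda\qquad\text{and}\qquad 32\le H_{ab}\le\delta_{ab}/4. \tag{6}$$
The next two lemmas assume $\delta\ge CS$ with $C$ large. They are proved in Section D.1.

**Lemma D.1.** *Let $\Psi_a=U_{\bar\nu}-\|\cdot-\bar\mu_a\|^2$. On $K_a$, we have $\|\nabla\Psi_a\|\le1$ and $\|\nabla^2\Psi_a\|_{\rm op}\le1$.*

**Lemma D.2.** *There is a universal constant $C_1$, not depending on $C$, with the following property. Suppose that $\zeta\le17\Lambda$, and put*
$$\tau=e^{-\delta^2/8+C_1S\delta},\qquad D=\min\{1,\ \beta+A+\zeta^2\}.$$
*For every nonempty group $I_a$ and every $y$ with $\|y-\bar\mu_a\|\le17\Lambda$,*
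$$\|\nabla g_a(y)\|\le\tau D,\qquad \|\nabla^2g_a(y)\|_{\rm op}\le\tau D,\qquad \mathbb E\|\mathcal E_a(y+\xi)\|^2\le\tau D^2.$$

Since $\delta\ge CS$, we have $\theta\ge e^{-\delta^2/8+CS\delta/8}$. Enlarging $C$, we may therefore assume that
$$80n^2\tau\le\theta\le1. \tag{7}$$

**(Global convergence stage).** Suppose that $\mu_\ell^k\in K_a$, where $a=a_\ell$. By Proposition 1.1 and Lemma D.1,
$$\mu_\ell^{k+1}=(1-\eta)\mu_\ell^k+\eta(\bar\mu_a+F),\qquad F=\tfrac12\nabla(U_\nu-\Psi_a)(\mu^k_\ell),\qquad \|F\|\le16\Lambda .$$
By (6), we have $h_{ab}(\bar\mu_a+F)\ge\delta_{ab}/2-16\Lambda\ge H_{ab}$. So $\bar\mu_a+F\in K_a$, and convexity gives $\mu_\ell^{k+1}\in K_a$.

Thus GD preserves the convex set $\mathcal X=\prod_\ell K_{a_\ell}$. On this set, Lemma D.1 and Proposition 1.1(c) give $\|\nabla^2\mathcal L\|_{\rm op}\le220\Lambda/n$. Hence
$$\mathcal L(\mu^{k+1})\le\mathcal L(\mu^k)-\tfrac\gamma2\|\nabla\mathcal L(\mu^k)\|^2. \tag{8}$$

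The update also gives $\zeta_k\le(1-\eta)^kR^0+16\Lambda$. Let $k_1$ be the first $k\ge0$ with $(1-\eta)^kR^0\le\Lambda$. Then $\eta k_1\le1+\log(2+R^0)$, and $\zeta_k\le17\Lambda$ for all $k\ge k_1$. Moreover $\zeta_{k_1}\le17R^0$, because either $k_1=0$ or $R^0>\Lambda$.

**(Local convergence stage).** Fix $k\ge k_1$, and mark the next iterate with $+$. Let $Z_a$ and $G_a$ have rows $z_\ell$ and $\nabla g_a(\mu_\ell)$ for $\ell\in I_a$. Let $B_a$ be the matrix of Lemma 2.2 for this group alone. Then
$$Z_a^+=(I-\eta B_a)Z_a-\tfrac\eta2G_a .$$
Let $\bar G_a$ be the average row of $G_a$. Let $W_a$ and $G_a'$ be $Z_a$ and $G_a$ with their average rows subtracted. Since $B_a$ is symmetric and fixes $\mathbf 1$,
$$\bar z_a^+=(1-\eta)\bar z_a-\tfrac\eta2\bar G_a,\qquad W_a^+=(I-\eta B_a)W_a-\tfrac\eta2G_a'. \tag{9}$$
Lemma D.2 gives
$$\|\bar G_a\|\le\tau D,\qquad \|G_a'\|_F\le\tau D\,\|W_a\|_F. \tag{10}$$
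For the second bound, subtracting the average row gives a Frobenius norm no larger than subtracting the value of $\nabla g_a$ at the centroid. The Hessian bound controls the latter.

Put $\sigma_a=\|W_a\|_{\rm op}^2/n_a$. Apply Lemma 2.3 with $c$ equal to the centroid of the group. With (9) and (10), it gives
$$\sqrt{\sigma_a^+}\le\sqrt{\Phi_\eta(\sigma_a)}+\tfrac\eta2\tau D\sqrt{n\sigma_a},\qquad\text{so}\qquad \sigma_a^+\le\Phi_\eta(\sigma_a)+2\eta n\tau D\,\sigma_a. \tag{11}$$

Our Lyapunov function is
$$V=\max\{V_*,\ A,\ \max_a\sigma_a\},\qquad V_*=16n\tau\beta\le1 .$$
Since $\|z_\ell\|\le A+\sqrt{n\sigma_{a_\ell}}$, we have $\zeta^2\le4nV$ whenever $V\le1$. So in all cases
$$D\le\beta+5n\min\{1,V\}\le\beta+\frac{10nV}{1+V}.$$
Also $V/(1+V)\ge V_*/2=8n\tau\beta$. Together with (7), this gives
$$n\tau D\le\frac14\cdot\frac V{1+V}. \tag{12}$$
Substitute (12) into (11) and into the first equation of (9):
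$$\sigma_a^+\le\Phi_{\eta/2}(V),\qquad A^+\le(1-\eta/2)V\le\Phi_{\eta/2}(V).$$
Therefore $V^+\le\max\{V_*,\Phi_{\eta/2}(V)\}$.

At time $k_1$ we have $V\le1+(17R^0)^2$. By Lemma A.1, there is a universal $C_2$ such that
$$V_k\le\max\{V_*,\ 16/(\eta k)\}\le1\qquad\text{whenever }\eta k\ge C_2\log(2+R^0).$$
For such $k$, we get $\zeta_k^2\le64n/(\eta k)+64n^2\tau\beta$. By (7), this proves the first claim.

**(Loss and total variation).** Let $\mathcal L_a=\int\|e_a\|^2p_a$ and $\mathcal L_{\rm loc}=\sum_a\pi_a\mathcal L_a$. We have $\mathcal L=\sum_a\pi_a\int\|e_a+\mathcal E_a\|^2p_a$, so Lemma D.2 gives
$$\mathcal L\le2\mathcal L_{\rm loc}+2\tau D^2,\qquad \mathcal L_{\rm loc}\le2\mathcal L+2\tau D^2. \tag{13}$$
Since $\int e_a\,p_a=\bar z_a$, we have $\mathcal L_a=\|\bar z_a\|^2+Q_a$, where $Q_a=\int\|e_a-\bar z_a\|^2p_a$. The Frobenius inequality of Lemma 2.3, with (9) and (10), gives
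$$\|W_a^+\|_F^2\le\|W_a\|_F^2-\eta n_aQ_a+2\eta\tau D\|W_a\|_F^2. \tag{14}$$

Let $\eta k\ge2C_2\log(2+R^0)$ and $\bar V=V_*+32/(\eta k)$. At each time from $\lceil k/2\rceil$ to $k$,
$$V\le\bar V,\qquad \|W_a\|_F^2\le n_ad_n\bar V,\qquad \tau D\le\bar V/4,\qquad \tau D^2\le2\tau\beta^2+\bar V^2 .$$
Sum (14) over these times. The average of $Q_a$ is at most $2d_n\bar V/(\eta k)+d_n\bar V^2/2\le d_n\bar V^2$. So the average of $\mathcal L_{\rm loc}$ is at most $2d_n\bar V^2$. By (8) and (13),
$$\mathcal L(\mu^k)\le6d_n\bar V^2+4\tau\beta^2,\qquad \mathcal L_{\rm loc}(\mu^k)\le14d_n\bar V^2+12\tau\beta^2 .$$
By (7), we have $28d_nV_*^2+12\tau\beta^2\le102\,n\tau\beta^2$, and this is at most $\theta\beta^2$ for large $C$. So both losses are at most $Cd_n/(\eta k)^2+\theta\beta^2$. This proves the second claim.

Finally, write $\varphi_a=\varphi(\cdot-\bar\mu_a)$, so that $e_a=\nabla\log(p_a/\varphi_a)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\mathrm{KL}(p_a\|\varphi_a)\le\frac12\mathcal L_a$. Pinsker's inequality then gives $\mathrm{TV}(p_a,\varphi_a)\le\frac12\sqrt{\mathcal L_a}$. Hence
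$$\mathrm{TV}(p_\mu,\bar p)\le\tfrac12\sum_a|\pi_a-w_a|+\tfrac12\sqrt{\mathcal L_{\rm loc}},$$
which proves the third claim. $\square$

### D.1 Auxiliary lemmas

In both proofs, the origin is at $\bar\mu_a$, functions are evaluated at $x=y+\xi$, and $\delta_b=\delta_{ab}$. The symbol $\sum'$ denotes a sum over indices different from $a$.

*Proof of Lemma D.1.* Write $h_b=h_{ab}(y)$ and $H_b=H_{ab}$. Then $\langle y,\bar\mu_b\rangle=\delta_b^2/2-\delta_bh_b$. Apply Lemma A.2 with $J=\|\bar m\|^2-2\langle y,\bar m\rangle$ and $f_1=-2\bar m$. We have
$$|J|\le4\sum\nolimits'\bar r_b\,\delta_b^2h_b,\qquad \|f_1\|\le2\sum\nolimits'\bar r_b\,\delta_b .$$
By the Cauchy–Schwarz inequality and $\bar r_b^2\le\bar r_b$, both derivatives have norm at most $10\sum'\delta_b^2h_b\sqrt{\mathbb E\,\bar r_b}$.

With $u=\bar\mu_b/\delta_b$, we have $\bar r_b\le w_{\min}^{-1}e^{\delta_b(\xi_u-h_b)}$. Split according to whether $\xi_u>h_b/2$, and use $h_b,\delta_b\ge H_b$:
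$$\mathbb E\,\bar r_b\le e^{-h_b^2/8}+w_{\min}^{-1}e^{-\delta_bh_b/2}\le2w_{\min}^{-1}e^{-H_bh_b/8}.$$
Since $H_b\ge32$, we have $h_be^{-H_bh_b/32}\le1$. So the contribution of $b$ is at most
$$15\,\delta_b^2\,w_{\min}^{-1/2}e^{-H_b^2/32}=15\,\delta_b^2\,w_{\min}^{-1/2}(w_{\min}/\delta_b)^{32}\le w_{\min}.$$
There are fewer than $1/w_{\min}$ terms. $\square$

*Proof of Lemma D.2.* Let $\hat r_b=\sum_{i\in I_b}r_i$, and set $e_b=0$ for empty groups. Then $m_\nu=\sum_b\hat r_b(\bar\mu_b+e_b)$ and $\|e_b\|\le\zeta$. Hence
$$\mathcal E_a=\sum\nolimits'\big[(\hat r_b-\bar r_b)\bar\mu_b+\hat r_b(e_b-e_a)\big]. \tag{15}$$
Define
$$\kappa_b=\min\Big\{1,\max\Big\{\frac{\bar r_b}{\bar r_a},\frac{\hat r_b}{\hat r_a}\Big\}\Big\},\qquad \Gamma=\sum\nolimits'\kappa_b\delta_b^3 .$$
Both $\bar r_b$ and $\hat r_b$ are at most $\kappa_b$. So $\|\bar m\|\le\Gamma$ and $\|\mathcal E_a\|\le2\Gamma$.

Fix a unit vector $u$. Let $\Xi=1+\sum_v|\xi_v|$, where $v$ runs over $u$ and the unit directions of the nonzero vectors $z_i$ and $\bar z_b$. There are at most $2n+1$ terms, so $\|\Xi\|_{L^q}\lesssim n\sqrt q$ for $q\ge1$.

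*Step 1: pointwise bounds.* We claim that
$$\|e_a\|\lesssim D\,\delta\,\Xi,\qquad \|\mathcal E_a\|\lesssim D\,\Xi^2(\Gamma+\Gamma^2). \tag{16}$$
For $D=1$ this follows from the bounds above. Suppose that $D<1$. Then all groups are nonempty and $\zeta<1$. In this step we use the convention $\delta_a=\delta$.

For any $b$, including $b=a$, and any $i\in I_b$, put
$$l_i=\langle z_i,x-\bar\mu_b\rangle-\tfrac12\|z_i\|^2,\qquad L_b=\log\frac{\pi_b}{w_b}+\log\Big(\frac1{n_b}\sum_{i\in I_b}e^{l_i}\Big).$$
We have $|l_i|\le3\zeta\delta_b\Xi$. The average $\bar l$ of the $l_i$ over $I_b$ satisfies $|\bar l|\le3(A+\zeta^2)\delta_b\Xi$. By Jensen's inequality and Hoeffding's lemma, the last logarithm lies between $\bar l$ and $\bar l+\frac12\max_il_i^2$. Therefore
$$|L_b|\lesssim D\,\delta_b^2\,\Xi^2 .$$

Consider the mean of the $z_i$, $i\in I_b$, under weights proportional to $e^{tl_i}$. It equals $\bar z_b$ at $t=0$ and $e_b$ at $t=1$. Its derivative is the covariance of $z_i$ and $l_i$, which has norm at most $\zeta\max_i|l_i|$. Therefore
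$$\|e_b\|\le A+3\zeta^2\delta_b\Xi\le3D\,\delta_b\,\Xi .$$

Now let $r^t$ be the probability vector proportional to $(\bar r_be^{tL_b})_b$. Then $r^0=\bar r$ and $r^1=\hat r$. The ratio $r_b^t/r_a^t$ is monotone in $t$, so $r_b^t\le\kappa_b$ on $[0,1]$. Since $\frac d{dt}r_b^t=r_b^t(L_b-\sum_cr_c^tL_c)$, for $b\ne a$ we get
$$|\hat r_b-\bar r_b|\le\kappa_b\Big(|L_b|+|L_a|+\sum\nolimits'_c\kappa_c|L_c|\Big)\lesssim D\,\Xi^2\kappa_b(\delta_b^2+\Gamma).$$
Substituting into (15) proves (16).

*Step 2: reduction to one expectation.* Expand the squares in $g_a$, using $m_\nu=\bar m+e_a+\mathcal E_a$. This puts $g_a$ in the form of Lemma A.2, with $f_1=2\mathcal E_a$ and
$$J=2\langle y,\mathcal E_a\rangle-2\langle\bar m,e_a\rangle-\langle\mathcal E_a,\ 2\bar m+2e_a+\mathcal E_a\rangle .$$
Apply (16) to one factor of each term. For the other factor, use $\|y\|,\|e_a\|\le\delta$ and $\|\bar m\|,\|\mathcal E_a\|\le2\Gamma$. This gives $|J|+\|f_1\|\lesssim D\,\delta\,\Xi^2(\Gamma+\Gamma^4)$. Hence
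$$|\partial_ug_a|+|\partial_u^2g_a|\lesssim DP,\qquad \mathbb E\|\mathcal E_a\|^2\lesssim D^2P,$$
where
$$P=\delta\,\mathbb E[\Xi^4(\Gamma+\Gamma^4)]\lesssim m^3\sum\nolimits'\delta_b^{13}\,\mathbb E[\kappa_b\Xi^4].$$

*Step 3: the exponential factor.* For any $v,v'\in\mathbb R^d$,
$$\mathbb E\sqrt{\varphi(x-v')/\varphi(x-v)}=\exp\big(-\tfrac18\|v'-v\|^2+\tfrac12\langle v'-v,y-v\rangle\big).$$
Fix $j\in I_a$. We have $\kappa_b\le\sqrt{\bar r_b/\bar r_a}+\sum_{i\in I_b}\sqrt{r_i/r_j}$. In each term, $\|v'-v\|$ is within $34\Lambda$ of $\delta_b$, and $\|y-v\|\le34\Lambda$. With $N=2n/w_{\min}$, we obtain
$$\mathbb E\,\kappa_b\le N\exp\big(-\delta_b^2/8+O(\Lambda\delta_b)\big).$$
Hölder's inequality with exponent $q=\delta_b^2$, together with $\kappa_b\le1$, gives
$$\mathbb E[\kappa_b\Xi^4]\le(\mathbb E\,\kappa_b)^{1-1/q}\,\|\Xi\|_{L^{4q}}^4\lesssim N(n\delta_b)^4\exp\big(-\delta_b^2/8+O(\Lambda\delta_b)\big).$$

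We have $m,n\le N$ and $\log N\le S^2\le S\delta_b$. So all polynomial factors and constants can be absorbed into the exponent. The three quantities in the lemma are thus bounded by $D$, $D$ and $D^2$ times $\max_{b\ne a}e^{-\delta_b^2/8+C_1S\delta_b}$, for a universal $C_1$. The exponent is decreasing for $\delta_b\ge4C_1S$. Hence the maximum is at most $\tau$ once $C\ge4C_1$. $\square$

### D.2 Corollaries

*Proof of Corollary 3.3.* The separation gives $\theta\le\varepsilon/2$, so the iteration bounds follow from Theorem 3.2.

A point outside all the slabs $\{|h_{ab}|<H_{ab}\}$ lies in the core of its nearest teacher mean. There are at most $m^2/2$ slabs, each of width at most $2H$. A union bound over slabs and students completes the proof. $\square$

*Proof of Corollary 3.4.* Write $\mu_\ell^0=\bar\mu_{a_\ell}+\xi_\ell$, where the labels $a_\ell$ are independent with law $w$. Each of the following events has probability at least $1-\rho$.

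1. We have $\mu_\ell^0\in K_{a_\ell}$ for all $\ell$. Indeed, given the label, $h_{a_\ell b}(\mu_\ell^0)\sim\mathcal N(\delta_{a_\ell b}/2,1)$. By (6), the failure probability is at most $nm\,e^{-\delta^2/32}$.
2. We have $(R^0)^2\le nd/\rho$, by Markov's inequality.
3. We have $\frac12\sum_a|\pi_a-w_a|\le\frac12\sqrt{m/n}+\sqrt{\log(1/\rho)/(2n)}$. The first term bounds the mean, and the second comes from McDiarmid's inequality.

The separation gives $\theta\le1/n$. Now apply the third bound of Theorem 3.2. $\square$

## E Proof of Theorem 3.5

Fix $n$ and let $\delta\to\infty$. All asymptotics below are uniform in $d$ and in the initialization. Put $\bar\mu_1=0$ and $\bar\mu_2=\delta u$ with $\|u\|=1$. Let $\phi$ be the standard normal density on $\mathbb R$, and let $\mathsf s(t)=1/(1+e^{-t})$.

**The effect of a wrong weight.** Consider the prior on $\{0,\delta u\}$ with weights in the ratio $1:\omega$. Its posterior mean is $\mathsf m\,u$, where
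$$\mathsf m=\delta\,\mathsf s\big(\delta\langle u,x\rangle-\delta^2/2+\log\omega\big).$$
Its risk is $\|y\|^2+\psi_\omega(t)$, where $t=\langle u,y\rangle$. By Lemma A.2,
$$\psi_\omega'(t)=\mathbb E[\xi_u(\mathsf m^2-2t\mathsf m)-2\mathsf m],\qquad \psi_\omega''(t)=\mathbb E[(\xi_u^2-1)(\mathsf m^2-2t\mathsf m)-4\xi_u\mathsf m].$$

Let $|t|\le e^{-\delta^2/16}$, and substitute $t+\xi_u=\delta/2+v/\delta$. Then $\mathsf m=\delta\,\mathsf s(v+\log\omega)$. For fixed $v$, we have $\xi_u/\delta\to\frac12$ and
$$\frac{\phi(\xi_u)}{\phi(\delta/2)}=\exp\Big(-\frac v2+\frac{\delta t}2-\frac12\Big(\frac v\delta-t\Big)^2\Big)\to e^{-v/2}.$$
This ratio is at most $2e^{-v/2}$, and $|\xi_u|/\delta\le1+|v|$. The function $(1+v^2)\,\mathsf s(v+\log\omega)\,e^{-v/2}$ is integrable. By dominated convergence, uniformly in $t$,
$$\psi_\omega^{(j)}(t)=(1+o(1))\,\sqrt\omega\;\delta\Big(\frac\delta2\Big)^j\phi(\delta/2)\int\mathsf s(v)^2e^{-v/2}\,dv,\qquad j=1,2 .$$

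**The cross term.** Let $\nu^\circ$ put mass $\pi_a$ on $\bar\mu_a$. Write
$$g_1=(U_{\bar\nu}-U_{\nu^\circ})+\tilde g_1 .$$
The first summand is $\psi_1-\psi_{n_2/n_1}$. The second is the function $g_1$ for the teacher $\nu^\circ$, for which $\beta=0$. Lemma D.2 bounds its first two derivatives by $(\zeta+\zeta^2)e^{-\delta^2/8+O_n(\delta)}$.

Since $n_2/n_1>1$, there is $c_n>0$ such that the following holds for large $\delta$. Whenever $\zeta\le e^{-\delta^2/16}$ and $\|y\|\le e^{-\delta^2/16}$,
$$\partial_ug_1(y)\le-c_n\delta^2e^{-\delta^2/8},\qquad \partial_u^2g_1(y)\le-c_n\delta^3e^{-\delta^2/8}. \tag{17}$$

**Part (i).** By (8), we have $\mu^{k+1}-\mu^k\to0$. Then (9) gives $\bar z_1+\frac12\bar G_1\to0$. At any time with $\zeta_k\le e^{-\delta^2/8}$, however, (17) gives
$$\langle u,\bar z_1+\tfrac12\bar G_1\rangle\le(1-c_n\delta^2/2)\,e^{-\delta^2/8}\le-e^{-\delta^2/8}.$$
So there are only finitely many such times.

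**Part (ii).** By symmetry, the iterates stay on the line $\mathbb Ru$. The GD map is injective on the convex set $\mathcal X$, because $\gamma\|\nabla^2\mathcal L\|_{\rm op}<1$ there. It also commutes with exchanging two students of $I_1$. Hence distinct students of $I_1$ never merge, and $s=W_1u$ is nonzero at all times.

Suppose that $\zeta_k^2\le e^{-\delta^2/8}$ for all large $k$. Lemma C.1 then gives $s^\top B_1s\le C_n'e^{-\delta^2/8}\|s\|^2$. Since $\sum_\ell s_\ell=0$, the second bound in (17) gives
$$\sum_{\ell\in I_1}s_\ell\,\partial_ug_1(\mu_\ell)\le-c_n\delta^3e^{-\delta^2/8}\|s\|^2 .$$
By (9),
$$\langle s,s^+\rangle\ge\Big(1+\eta\,e^{-\delta^2/8}\big(\tfrac12c_n\delta^3-C_n'\big)\Big)\|s\|^2 .$$
For large $\delta$, the norm $\|s\|$ therefore grows geometrically. This contradicts the bound on $\zeta_k$. $\square$

## F Proof of Theorem 3.1

Write $x=(x_0,x')\in\mathbb R\times\mathbb R^q$, where $q$ is a large absolute constant. Let $\mathcal V$ consist of the vectors $(3,\pm4\mathbf e_i)$ for the coordinate vectors $\mathbf e_i$, and the vectors $(4,3\sigma/\sqrt q)$ for $\sigma\in\{\pm1\}^q$. All of them have norm $5$. The teacher has equal weights and means $Rv$, $v\in\mathcal V$. Define
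$$\psi(x)=\max_{v\in\mathcal V}\langle v,x\rangle,\qquad Q(y)=\mathbb E\,\psi(y+\xi),\qquad F(y)=Q(y)+\langle y,\nabla Q(y)\rangle .$$
Euler's identity $\psi(x)=\langle x,\nabla\psi(x)\rangle$ and Gaussian integration by parts give
$$\Delta Q=\mathbb E\langle\xi,\nabla\psi(y+\xi)\rangle=Q-\langle y,\nabla Q\rangle. \tag{18}$$

**Step 1: the loss for large $R$.** The trace of the posterior covariance is $\operatorname{div}\bar m=25R^2-\|\bar m\|^2$. Hence
$$U_{\bar\nu}(y)=\|y\|^2+25R^2-\mathbb E\langle2y+\xi,\ \bar m(y+\xi)\rangle .$$
As $R\to\infty$, the function $\bar m/R$ converges boundedly and almost everywhere to $\nabla\psi$. By (18) and Proposition 1.1(a,b),
$$\frac{\mathcal L(\mu)-25R^2}R\to-\frac1n\sum_\ell F(\mu_\ell)\qquad\text{locally uniformly.} \tag{19}$$

**Step 2: a maximum of $F$ along the axis.** Let $G=3\|\xi'\|_1/\sqrt q-4\|\xi'\|_\infty$. Its mean is $g=3\sqrt{2q/\pi}-O(\sqrt{\log q})$. It is a $7$-Lipschitz function of $\xi'$, so $\operatorname{Var}(\xi_0+G)\le50$ by the Gaussian Poincaré inequality. Put
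$$f(t)=Q(t,0)=3t+4\,\mathbb E\|\xi'\|_\infty+\mathbb E(t+\xi_0+G)_+ .$$
Then $3\le f'\le4$, and $f''(t)=\mathbb E\,\phi(t+G)$ is the density of $-(\xi_0+G)$. By Chebyshev's inequality, there are points
$$t_1\in[-3g,-2g]\ \text{ with } f''(t_1)\le50/g^3,\qquad t_2\in[-g-10,-g+10]\ \text{ with } f''(t_2)\ge\tfrac1{40}.$$
The function $F_0(t)=F(t,0)$ has derivative $2f'+tf''$. For large $q$, this derivative is positive at $t_1$ and negative at $t_2$. So $F_0$ has a local maximum $t_*\in(t_1,t_2)$. The maximum is strict, because $F_0$ is real analytic and nonconstant.

**Step 3: the other directions.** At $t_*$ we have $f''=2f'/|t_*|=O(1/g)$. Since $|\phi'|\lesssim\sqrt\phi$, Jensen's inequality gives $|f'''|\lesssim\sqrt{f''}$. Hence
$$F_0''(t_*)=3f''+t_*f'''=O(\sqrt g).$$
Next, $\Delta F=3\Delta Q+\langle y,\nabla\Delta Q\rangle$. By (18) and $t_*f''=-2f'$,
$$\Delta F(t_*,0)=3(f-t_*f')-t_*^2f''=3f-t_*f' .$$
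Because $t_*\le-g+10$, we have $f(t_*)\le3t_*+O(\sqrt{\log q})$. So $\Delta F(t_*,0)\le-5|t_*|+O(\sqrt{\log q})$. Subtracting $F_0''(t_*)$, we find that the Laplacian of $F$ in $y'$ is negative at $(t_*,0)$ for large $q$.

The function $F$ is invariant under signed permutations of $y'$. On the axis, therefore, $\nabla_{y'}F=0$ and $\nabla^2_{y'}F$ is a multiple of the identity. It follows that $F(t,y')\le F_0(t)-c\|y'\|^2$ near $y_*=(t_*,0)$, for some $c>0$. Thus $y_*$ is a strict local maximum of $F$. We now fix $q$.

**Step 4: trapping.** The limit in (19) has a strict local minimum at $\mu_*=(y_*,\dots,y_*)$. So there is $r>0$ such that, for all large $R$, the minimum $L_*$ of $\mathcal L$ on the shell $r\le\|\mu-\mu_*\|\le2r$ exceeds $\mathcal L(\mu_*)$. Let
$$\mathcal O=\{\mu:\ \|\mu-\mu_*\|<r,\ \mathcal L(\mu)<L_*\}.$$
This set is open and nonempty. It contains every minimizer of $\mathcal L$ over the closed ball of radius $2r$, and these are local minimizers.

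For small $\gamma$, a GD step from $\mathcal O$ has length at most $r$ and does not increase $\mathcal L$. It cannot end in the shell, so it ends in $\mathcal O$.

Finally, $\delta$ is a positive multiple of $R$, and the teacher means have norm $5R$, while $\mathcal O$ lies in a fixed ball. Taking $R$ large proves the theorem. $\square$
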